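\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\mR}{\mathbb{R}}
\newcommand{\M}{\mathcal M}

\title{Realization of prescribed thermodynamic geometries\\ with anisotropic thermal fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the coordinates of a Brownian particle are held at different temperatures, a family of its states carries a metric that measures dissipation and a one-form that measures quasi-static work. Optimal cycles solve the isoperimetric problem defined by this pair. We ask which pairs can occur. For a single overdamped particle in the plane, driven by smooth potentials of unrestricted shape, we prove that every smooth Riemannian metric $g$ and one-form $\alpha$ on a compact manifold are realized exactly by positive densities that vary only in a bounded region. Within this class, the Fisher information along the hot axis can also be prescribed, as a smooth function $J$, if and only if $|\alpha|_g^2<J$. This determines the least such information needed to build a given engine, and the maximal power under a bound on it. For the total Fisher information both formulas hold with one universal constant, which is finite and at least four, and whose value we leave open.
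\end{abstract}

\section{Introduction}
Since the indicator diagrams of Watt and Clapeyron, the work of an engine has been pictured as an area. Finite-time thermodynamics added a length to this picture, whose square measures dissipation. For overdamped Langevin systems this length was identified with that of optimal mass transport \cite{aurell}.

Movilla Miangolarra, Taghvaei, Chen and Georgiou \cite{source} combined the two notions for systems in simultaneous contact with several heat baths, extending a study of the Brownian gyrator \cite{harvest}; see \cite{frim} for the linear response regime. In their theory a surface of states carries a Wasserstein metric and a work density, and optimal cycles solve a weighted isoperimetric problem. They derive efficiency bounds for negatively curved surfaces, although the gyrator, which is their example, has positive curvature. Zhao and Xu \cite{zhao} have since found the sharp isoperimetric constant of the gyrator, and have shown that anharmonic traps remove its threshold period. Optimal cycles of active engines have been related to motion in a magnetic field \cite{lorentz,litu}, and the extrinsic geometry of control submanifolds has been developed in \cite{sawchuk}.

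These works start from an engine and find its geometry. Here we start from a geometry and ask whether some engine has it, and at what cost. We measure cost by Fisher information, which is known to limit the power of Carnot-like engines \cite{fu,fu2}. We work with positive densities on the plane that vary only in a bounded region. Our main result, Theorem~\ref{thm:main}, states that a metric $g$, a one-form $\alpha$ and a function $J$ on a compact manifold are the Wasserstein metric, the work form and the Fisher information along the hot axis of such a family if and only if
\[
|\alpha|_g^2<J .
\]
Thus the Cauchy--Schwarz inequality is the only relation among the three. In particular, there is no restriction on topology, curvature or work density. What the geometry does determine is the least Fisher information of a realization, which is twice a Ma\~n\'e critical value. With constant nonzero work density, this cost stays bounded on large hyperbolic discs and diverges on large flat ones.

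The proof uses ideas from the theory of isometric embeddings: fast oscillations, free maps and an implicit function theorem \cite{nash,gromov,hamilton}. Inducing a metric together with a connection on finite-dimensional targets was studied by D'Ambra \cite{dambra}, and is the closest geometric antecedent known to us. In our problem the target is fixed by the physics, and the Fisher information imposes a threshold that has to be reached. We reach it with a cycle in which the cold coordinate measures the hot one, in line with the view of two-temperature engines as information engines \cite{leighton}.

\section{Preliminaries on optimal mass transport}
Write $\xi=(x,y)\in\mR^2$, with unit vectors $e_x,e_y$. For a smooth probability density $p\ge0$, let $\langle u,v\rangle_p=\int u\cdot v\,p\,d\xi$. The tangent space of Wasserstein space at $p$ is the closure $H_p$ of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(p)$ \cite{ags}. We denote the orthogonal projection onto it by $P_p$. If $p>0$, then
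\begin{equation}\label{eq:closure}
\psi\in H^1_{\rm loc},\quad \nabla\psi\in L^2(p)\quad\Longrightarrow\quad\nabla\psi\in H_p ,
\end{equation}
as one sees by truncating $\psi$, cutting off at infinity and mollifying.

The Fisher informations along the axes are
\[
I_x=\int\frac{(\partial_xp)^2}{p}\,d\xi,\qquad I_y=\int\frac{(\partial_yp)^2}{p}\,d\xi .
\]
Such quotients are set to zero where $p=0$. Both integrals are finite if $p$ has compact support, because $|\nabla p|^2\le2\|\nabla^2p\|_\infty\,p$.

Let $\{p_\lambda\}$ be densities with finite second moments and finite $I_x,I_y$, indexed by a compact manifold, possibly with boundary or corners. We call the family \emph{regular} if it is smooth in $(\lambda,\xi)$ and, in local coordinates,
\[
\partial_{\lambda_i}p+\nabla\cdot(pV_i)=0
\]
for smooth fields $V_i(\lambda,\xi)$ that vanish outside a fixed compact subset of the plane. The tangent vectors $v_i=P_pV_i$ do not depend on the choice of $V_i$, and the Wasserstein metric is
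\[
(g_W)_{ij}=\langle v_i,v_j\rangle_p .
\]
In general it may be degenerate. We write $ds$ for its arc length.

A regular family with $p>0$ everywhere will be called \emph{admissible}. For positive smooth densities, the fields $V_i$ exist exactly when $p_\lambda$ is independent of $\lambda$ outside a compact set, by the Poincar\'e lemma with compact supports. A family indexed by a circle is a \emph{cycle}.

\section{Stochastic thermodynamic model}
The particle obeys
\[
\gamma\,dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2\gamma k_BT}\,dB_t ,
\]
where $\gamma>0$, $T={\rm diag}(T_x,T_y)$ and $\Delta T:=T_x-T_y>0$. An admissible cycle of period $t_f$, with tangent vector $v$, solves the Fokker--Planck equation for the potential given by
\[
\nabla U=-k_BP_p(T\nabla\log p)-\gamma v ,
\]
which is smooth by elliptic regularity. According to \cite{source}, the work output is $W_{\rm out}=Q_{\rm qs}-Q_{\rm diss}$, where
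\begin{align*}
Q_{\rm qs}&=-k_B\int_0^{t_f}\langle T\nabla\log p,v\rangle_p\,dt,\\
Q_{\rm diss}&=\gamma\int_0^{t_f}\|v\|_p^2\,dt ,
\end{align*}
and the efficiency is $\eta=W_{\rm out}/Q_{\rm qs}$.

On any regular family, define the \emph{work form} $\theta$ by
\[
\theta_i=-\langle(\partial_x\log p)\,e_x,\,v_i\rangle_p .
\]
On an admissible family $\nabla\log p\in H_p$ by \eqref{eq:closure}. Hence
\[
-\langle\nabla\log p,v_i\rangle_p=-\int\nabla p\cdot V_i\,d\xi=\partial_{\lambda_i}S ,
\]
where $S=-\int p\log p\,d\xi$. The integrand of $Q_{\rm qs}$ is therefore $k_B\Delta T\,\theta+k_BT_y\,dS$, so that
\[
Q_{\rm qs}=k_B\Delta T\oint\theta .
\]
On a surface with area form $d\mathcal A$, the work density $f$ of \cite{source} is given by $d\theta=\frac12f\,d\mathcal A$. Here we take the reference temperature to be $\Delta T/2$ and the reference length to be one.

Fix a weight $b\ge0$ and put
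\[
I=I_x+b\,I_y .
\]
The cases of interest are $b=0$ and $b=1$. We call $\sigma=(g_W,\theta,I)$ the \emph{structure} of the family. Composing a family with a smooth map $F$ into its parameter space replaces $\sigma$ by the pullback $F^*\sigma$.

\section{Realization of prescribed geometries}
We can now pose the inverse problem.

\begin{problem}\label{prob}
Let $\M$ be a compact manifold of positive dimension, with or without boundary. Given a Riemannian metric $g$, a one-form $\alpha$ and a function $J$ on $\M$, all smooth, determine whether some admissible family has structure $(g,\alpha,J)$.
\end{problem}

After finding the necessary conditions, we build a solution from small engines with disjoint supports. We then connect these by a small positive background and correct the resulting error.

\subsection{Necessary conditions}\label{sec:nec}
For a tangent vector $v\ne0$ of an admissible family, Cauchy--Schwarz gives $|\theta(v)|\le\sqrt{I_x}\,\|v\|_p$. Equality would require $v=c(\partial_x\log p)e_x$ with $c\neq0$. The corresponding variation of $p$ would be $-c\,\partial_x^2p$, and it vanishes outside a compact set. For large $|y|$ the function $p(\cdot,y)$ would then be affine and positive, hence constant, which contradicts integrability. So, whenever $g_W$ is nondegenerate,
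\begin{equation}\label{eq:nec}
|\theta|_{g_W}^2<I_x .
\end{equation}

For cycles, define the dimensionless constant
\begin{equation}\label{eq:Cb}
C_b=\inf\left(\frac{\oint\sqrt I\,ds}{\oint\theta}\right)^{2},
\end{equation}
where the infimum is over admissible cycles with $\oint\theta>0$. It depends only on $b$. The form $(1+\sqrt b)\theta-\sqrt b\,dS$ pairs $v$ with the field $(-\partial_x\log p,\sqrt b\,\partial_y\log p)$, whose norm is $\sqrt I$. Integration over a cycle gives
\begin{equation}\label{eq:Clow}
C_b\ge(1+\sqrt b)^2 .
\end{equation}

\subsection{Cells}
A \emph{cell} is a regular family whose densities are supported in a fixed compact set. Three operations on cells will be used.

\emph{Mixing.} Translate finitely many cells, by constant vectors, into disjoint closed discs. Form their mixture with constant masses $m_k>0$ that sum to one. The space $H_p$ splits orthogonally over the discs, so the structure of the mixture is $\sum_km_k\sigma_k$.

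\emph{Dilation.} Let $q_z$ be a cell supported in $|\xi|\le R$, with structure $(g_q,\theta_q,I_q)$. In the family $r^{-2}q_z(\xi/r)$ the parameter $r$ has the gradient velocity $\xi/r$. Therefore
\begin{equation}\label{eq:dil}
\begin{gathered}
\theta=\theta_q+d\log r,\qquad I=I_q/r^2,\\
g_W\le\big(r\,|dz|_{g_q}+R\,|dr|\big)^2 .
\end{gathered}
\end{equation}

\emph{Translation.} The family $q(x-w,y)$ has velocity $e_x$. Thus $g_W=dw^2$, $\theta=0$, and $I$ is constant.

We next show that cells and admissible families approximate each other. Let $p_z$ be a regular family indexed by a product $Z$ of closed discs and intervals. Fix $z_*\in Z$ and write $p_*=p_{z_*}$. Integrating the fields $V_i$ along the segment from $z_*$ to $z$ gives diffeomorphisms $\Psi_z$ with $p_z=(\Psi_z)_\#p_*$. They depend smoothly on $z$ and equal the identity outside a compact set.

For any smooth density $\rho$ with finite second moment and Fisher information, the family $(\Psi_z)_\#\rho$ is regular as well. We compute its structure through the isometry $v\mapsto\sqrt\rho\;v\circ\Psi_z$ into $L^2(d\xi)$. Let $\Pi_\rho$ be the projection of $L^2(d\xi)$ onto the closure of $\sqrt\rho\,\nabla C_c^\infty$, and set
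\begin{align*}
A&=(D\Psi_z)^{-\top},\qquad B=\Pi_\rho A^\top A\,\Pi_\rho+1-\Pi_\rho,\\
X_i&=A\,\Pi_\rho B^{-1}\Pi_\rho A^\top\big(\sqrt\rho\,\partial_{z_i}\Psi_z\big),\\
Y&=A\big(\nabla\rho/\sqrt\rho-\sqrt\rho\,\nabla\log\det D\Psi_z\big).
\end{align*}
The isometry maps the tangent space onto $A\,{\rm ran}\,\Pi_\rho$, the vector $v_i$ to $X_i$, and the logarithmic gradient of the density to $Y=(Y_1,Y_2)$. With inner products in $L^2(d\xi)$,
\begin{gather*}
(g_W)_{ij}=(X_i,X_j),\qquad\theta_i=-(Y_1e_x,X_i),\\
I=\|Y_1\|^2+b\|Y_2\|^2 .
\end{gather*}
The operator $B$ has a positive lower bound independent of $z$ and $\rho$. Hence the structure is smooth in $z$, and each derivative is bounded in terms of $\Psi$ and the Fisher information of $\rho$.

Let $\Omega=\{p_*>0\}$, and suppose that a sequence $\rho_n$ satisfies:
\begin{enumerate}
\item[(a)] $\sqrt{\rho_n}\to\sqrt{p_*}$ and $\nabla\rho_n/\sqrt{\rho_n}\to\nabla p_*/\sqrt{p_*}$ in $L^2(d\xi)$;
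\item[(b)] $\Pi_{\rho_n}u\to\Pi_{p_*}u$ for every field $u\in L^2(\Omega)$.
\end{enumerate}
Write $B_n,B_*$ for the corresponding operators. The space $L^2(\Omega)$ is invariant under $A$, $A^\top$, $\Pi_{p_*}$ and $B_*^{-1}$, and
\[
B_n^{-1}-B_*^{-1}=B_n^{-1}(B_*-B_n)B_*^{-1}.
\]
So the structures converge pointwise to that of $p_z$. By the derivative bounds, they converge in $C^\infty(Z)$. Condition (a) already implies (b) for $u=\sqrt{p_*}\nabla\psi$ with $\psi\in C_c^\infty$. It is thus enough to check (b) when $\Pi_{p_*}u=0$.

If $p_z$ is a cell, take $\rho_n=(1-\frac1n)p_*+\frac1n\mathcal N$, with $\mathcal N$ the standard Gaussian. Condition (a) follows by dominated convergence, using the convexity of $|\nabla\rho|^2/\rho$. The fields $u_n=u\sqrt{p_*/\rho_n}$ tend to $u$ and satisfy $\Pi_{\rho_n}u_n=0$. This gives (b).

If $p_z$ is admissible, take $\rho_n$ proportional to $\zeta(\xi/n)^2p_*$, where $\zeta\ge0$ is a smooth cutoff equal to one near the origin. Condition (a) is immediate. On any fixed disc, $\Pi_{\rho_n}u/\sqrt{p_*}$ is curl-free for large $n$. By \eqref{eq:closure}, every weak limit point of $\Pi_{\rho_n}u$ lies in the range of $\Pi_{p_*}$. Hence $\|\Pi_{\rho_n}u\|^2=(\Pi_{\rho_n}u,u)\to0$, which gives (b). We have proved the following.

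\begin{proposition}\label{prop:approx}
The structure of an admissible family on $Z$ is a $C^\infty$ limit of structures of cells. Conversely, every cell on $Z$ is a limit in $C^\infty_{\rm loc}$ of admissible families whose structures converge to its own in $C^\infty(Z)$. These families are proportional to $\mathcal N$ outside a compact set.
\end{proposition}

\subsection{A cycle that approaches the Cauchy--Schwarz bound}
We now show that $C_0=1$. The cycle uses two horizontal layers that carry opposite ripples in $x$. The layers are first squeezed together, so that the ripples can be created by a very short vertical transport. They are then moved apart, and the ripples relax horizontally.

Let $a(x)$ be a smooth compactly supported density equal to $a_0>0$ on $[-1,1]$. Take a nonzero $\zeta\in C_c^\infty(-1,1)$ and, for large $k$, put
\[
h(x)=k^{-1}\zeta(x)\sin kx .
\]
Let $n_0,n_1$ be smooth even densities on $\mR$, with $n_0$ supported in $1\le|y|\le2$ and $n_1$ positive exactly on $(-3,3)$. Put $n=(1-\tau)n_0+\tau n_1$ with $0<\tau<1$. Let $\varsigma\in C_c^\infty(-3,3)$ be odd, with $|\varsigma|\le1$ and $\varsigma=1$ on $[1,2]$. For $0\le c\le k^{-1/2}$ and $\epsilon_0\le\epsilon\le\epsilon_1$, define
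\[
p_{c,\epsilon}=a(x)\,\frac{n(y/\epsilon)}{\epsilon}\,D,\qquad D=1+c\,h'(x)\,\varsigma(y/\epsilon).
\]
Its Fisher information $I_x$ is bounded independently of $c,\epsilon,\tau$.

The parameter $\epsilon$ has the gradient velocity $(y/\epsilon)e_y$. This has norm at most $3$, and $\theta$ vanishes on it. The parameter $c$ admits either of the velocity fields
\[
V^{\rm hor}=-\frac{h\,\varsigma}{D}\,e_x,\qquad V^{\rm ver}=-\frac{\epsilon\,h'\,\Gamma}{n\,D}\,e_y .
\]
Here $\Gamma(y)=\int_{-3}^yn\varsigma$ has compact support in $(-3,3)$, and $n,\varsigma,\Gamma$ are evaluated at $y/\epsilon$. In particular, $p_{c,\epsilon}$ is a cell.

Traverse the boundary of the parameter rectangle with $c$ decreasing along $\epsilon=\epsilon_1$, stopping at the corners to make the cycle smooth. We let $\epsilon_0\to0$, then $\tau\to0$, then $\epsilon_1\to0$. The field $V^{\rm ver}$ shows that the side $\epsilon=\epsilon_0$ has length $O(\epsilon_0)$. The two sides with constant $c$ have length at most $3\epsilon_1$. These three sides contribute nothing to $\oint\theta$ or $\oint\sqrt{I_x}\,ds$ in the limit.

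On the side $\epsilon=\epsilon_1$, the field $V^{\rm hor}$ is independent of $\tau$. On each of the two layers $1\le|y|/\epsilon_1\le2$ it depends only on $x$. There it agrees, over the support of $a$, with the gradient of a test function independent of $\tau$. The mass outside the layers is $O(\tau)$, so $\|V^{\rm hor}-P_pV^{\rm hor}\|_p=O(\sqrt\tau)$ uniformly in $c$. Averaging over $\varsigma=\pm1$, we obtain as $\tau\to0$
\begin{align*}
g_W(\partial_c,\partial_c)&\to a_0\int\frac{h^2}{1-c^2h'^2}\,dx,\\
\theta(\partial_c)&\to c\,a_0\int\frac{h\,h''}{1-c^2h'^2}\,dx,\\
I_x&\to\int\frac{a'^2}{a}\,dx+c^2a_0\int\frac{h''^2}{1-c^2h'^2}\,dx .
\end{align*}
These limits do not involve $\epsilon_1$. Put $\nu=\frac12a_0\int\zeta^2$. As $k\to\infty$, they equal
\[
\frac{\nu+o(1)}{k^2},\quad-(\nu+o(1))\,c,\quad O(1)+(\nu+o(1))\,c^2k^2,
\]
respectively, uniformly in $c$. Integration over $0\le c\le k^{-1/2}$ gives
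\[
\oint\theta=\frac{\nu+o(1)}{2k},\quad\oint\sqrt{I_x}\,ds\le\frac{\nu+o(1)}{2k}+O(k^{-3/2}).
\]
By Proposition~\ref{prop:approx}, there are admissible cycles with $\oint\theta>0$ for which the ratio of these integrals is arbitrarily close to one. Any such cycle also has bounded $I_y$. Together with \eqref{eq:Clow}, this yields:

\begin{proposition}\label{prop:C}
$C_0=1$, and $(1+\sqrt b)^2\le C_b<\infty$ for every $b\ge0$.
\end{proposition}

\subsection{Two standard cells}
We convert a nearly optimal cycle into a cell that runs at an almost uniform rate. Fix a smooth $\chi:\mR\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals one on $[1,\infty)$.

Given $\delta>0$, take an admissible cycle whose squared ratio in \eqref{eq:Cb} is below $C_b+\delta$. Reparametrize it by an angle $\vartheta\in\mR/2\pi\mathbb Z$ with
\[
d\vartheta\ \propto\ \sqrt{(\|v\|_p^2+\epsilon)/I}\;dt .
\]
Let $\bar I,\bar E,Q$ be the averages over $\vartheta$ of $I$, $g_W(\partial_\vartheta,\partial_\vartheta)$ and $\theta(\partial_\vartheta)$. For small $\epsilon>0$,
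\[
\bar I\bar E\le\Big(\frac1{2\pi}\oint\sqrt{I(\|v\|_p^2+\epsilon)}\,dt\Big)^2<(C_b+\delta)Q^2 .
\]
Extend the cycle to the disc $|z|\le2$ in $\mathbb C$ by the admissible family $\chi(|z|)p_{\arg z}+(1-\chi(|z|))p_0$. By Proposition~\ref{prop:approx}, we may replace this family by a cell $q_z$ while keeping $Q>0$ and $\bar I\bar E<(C_b+\delta)Q^2$. Finally, mix $n$ copies with equal masses and parameters $ze^{2\pi ij/n}$, $0\le j<n$. On the unit circle the three averaged quantities are replaced by Riemann sums, which converge uniformly to their averages as $n\to\infty$.

Since $Q>0$, Stokes' theorem gives a point of the disc at which $d\theta\ne0$. In Darboux coordinates centered there, $\theta=z_1dz_2-z_2dz_1+d\psi$ for some function $\psi$. By \eqref{eq:dil}, dilation by $r=e^{-\psi}$ removes the last term. We thus have two building blocks.

\begin{proposition}\label{prop:cells}
(i) For every $\delta>0$ there are a cell on $|z|\le2$ and numbers $Q,E,H>0$ with $EH\le(C_b+\delta)Q^2$ such that, on $|z|=1$,
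\[
|\theta(\partial_\vartheta)-Q|\le\delta Q,\quad g_W(\partial_\vartheta,\partial_\vartheta)\le E,\quad I\le H .
\]
(ii) For some $\rho_0>0$ there is a cell on $|z|\le2\rho_0$ with $\theta=|z|^2\,d\arg z$.
\end{proposition}

\subsection{Stability of an induced structure}
The last ingredient restores a pullback after a small change of the target. Let $\M$ be closed, with a Levi-Civita connection $\nabla$, and let $F$ map it smoothly into the interior of $Z\subset\mR^N$. Let $\sigma=(G,\theta,I)$ consist of a symmetric two-tensor, a one-form and a function, all smooth on $Z$. We allow $G$ to be degenerate.

For $V\in\mR^N$, write $F_i=\partial_iF$, sum over repeated indices, and define
\begin{align*}
(\Lambda_1V)_i&=G(V,F_i),\\
(\Lambda_2V)_{ij}&=V^k(\partial_kG_{ln}-\partial_lG_{kn}-\partial_nG_{kl})F_i^lF_j^n\\
&\qquad-2G(V,\nabla_i\nabla_jF),\\
\Lambda_3V&=\theta(V),\\
(\Lambda_4V)_i&=d\theta(V,F_i),\qquad\Lambda_5V=dI(V).
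\end{align*}
By the product rule, the derivative of $F^*\sigma$ along a variation $V:\M\to\mR^N$ has the three components
\begin{equation}\label{eq:lin}
\begin{gathered}
\nabla_i(\Lambda_1V)_j+\nabla_j(\Lambda_1V)_i+(\Lambda_2V)_{ij},\\
d(\Lambda_3V)+\Lambda_4V,\qquad\Lambda_5V .
\end{gathered}
\end{equation}
Call $F$ \emph{$\sigma$-free} if, at each point, $\Lambda=(\Lambda_1,\dots,\Lambda_5)$ maps $\mR^N$ onto $T^*\M\oplus S^2T^*\M\oplus\mR\oplus T^*\M\oplus\mR$. This condition is open in $(F,\sigma)$. When it holds, \eqref{eq:lin} takes any prescribed value $(h_1,h_2,h_3)$ for
\begin{equation}\label{eq:inv}
V=\Lambda^*(\Lambda\Lambda^*)^{-1}(0,h_1,0,h_2,h_3).
\end{equation}

We use the following form of the Nash--Moser theorem \cite[Thm.~III.1.1.3]{hamilton}. A smooth tame map between open subsets of tame Fr\'echet spaces is open if its derivative has a smooth tame family of right inverses.

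Cut off the structures outside a neighborhood of $F(\M)$ and extend them periodically, so that they are defined on a torus. Consider the map
\[
(F,\sigma)\longmapsto(F^*\sigma,\sigma).
\]
Spaces of smooth sections over closed manifolds are tame. Compositions and nonlinear differential operators are smooth tame maps \cite[Part~II]{hamilton}. Hence this map is smooth tame. A right inverse of its derivative sends $(h,\dot\sigma)$ to $(V,\dot\sigma)$, where $V$ is given by \eqref{eq:inv} with data $h-F^*\dot\sigma$. It is smooth tame for the same reasons. Openness now gives:

\begin{proposition}\label{prop:stable}
If $F$ is $\sigma$-free and $\sigma_n\to\sigma$ in $C^\infty(Z)$, then for large $n$ there are maps $F_n\to F$ in $C^\infty$ with $F_n^*\sigma_n=F^*\sigma$.
\end{proposition}

\subsection{Assembly of the engine}
We now solve Problem~\ref{prob} under the assumption
\[
C_b|\alpha|^2<J .
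\]
Norms of forms refer to $g$. We may assume that $\M$ is closed. Otherwise, extend the data to its double and increase $J$ away from $\M$ to preserve the inequality.

We shall use Nash's theorem \cite{nash,gromov} that a closed smooth Riemannian manifold has a smooth isometric embedding into some Euclidean space. The embedding can be chosen \emph{free}, meaning that its first and second partial derivatives are linearly independent at each point.

Fix an isometric embedding $w:(\M,g)\to\mR^L$, the cell of Proposition~\ref{prop:cells}(ii), and $\kappa\in(0,1)$ with $C_b|\alpha|^2<\kappa^2J$. A small $\delta>0$, depending only on these data, is specified in Step~2. In each of Steps~1--3 a mass $m$ is chosen anew, so small that the cells of mass $m$ together weigh less than $\frac14$. Contributions to the structure always include the factor $m$.

\emph{Step 1: Approximating the work form.}
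At a given point, choose $a>0$ with $|\alpha|^2/\kappa<a^2<\kappa J/C_b$, and a smooth function $u$ on $\M$ with $a\,du=\alpha$ at that point. By compactness we obtain a finite partition of unity $\varrho_j$, constants $a_j$ and functions $u_j$ such that
\begin{equation}\label{eq:local}
|a_jdu_j-\alpha|<\delta,\quad|du_j|^2<\kappa,\quad C_ba_j^2<\kappa J
\end{equation}
on the support of $\varrho_j$.

Take the cell of Proposition~\ref{prop:cells}(i) and a large integer $K$, and set
\[
\omega_j=\frac{a_j}{KQm},\qquad r_j^2=\frac{KQ^2m}{Ea_j^2}.
\]
For each $j$ and each integer $0\le k<K$, use one dilated copy of the cell, of mass $m$. Its parameters are the following functions on $\M$:
\[
z=\chi(t)\,e^{i\omega_ju_j},\quad r=r_j+\chi(1-t),\quad t=K\varrho_j-k .
\]
At a point of $\M$, each copy is in one of three regimes, which we evaluate by \eqref{eq:dil}.

If $t\ge1$, then $|z|=1$, $r=r_j$, and the derivatives of both cutoffs vanish. The work form of the copy differs from $a_jdu_j/K$ by at most $\delta a_j|du_j|/K$. Its metric is at most
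\[
mr_j^2\omega_j^2E\,du_j^2=du_j^2/K,
\]
and its Fisher information is at most
\[
mH/r_j^2\le(C_b+\delta)a_j^2/K .
\]
For each $j$, exactly $\lfloor K\varrho_j\rfloor$ copies are in this regime.

If $t\le0$, then $dz=0$, $dr=0$ and $r\ge1$. The copy contributes only a Fisher information of order $m$.

For each $j$, at most one copy has $0<t<1$. Here $r\ge r_j$, with equality wherever $z\ne0$. Moreover, $m\omega_j$, $mr_j^2\omega_j^2$ and $m/r_j^2$ are constant multiples of $1/K$. Derivatives of the cutoffs add $O(\sqrt m)$ to the work form and to the line element, for fixed $K$. All three contributions of this copy are therefore $O(1/K)+o(1)$ as $m\to0$, where the first term is uniform in $m$.

Choose $K$ large and then $m$ small. By \eqref{eq:local}, the sum $(g_1,\theta_1,I_1)$ of all contributions satisfies
\[
g_1\le(\kappa+\delta)g,\quad|\theta_1-\alpha|<c_1\delta,\quad I_1\le\kappa J+c_1\delta,
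\]
where $c_1$ depends only on $\max J$.

\emph{Step 2: Matching the work form.}
Put $\varepsilon=c_1\delta$ and $e_l=g(\alpha-\theta_1,dw_l)$. Since $\sum_l dw_l^2=g$, we have
\[
\alpha-\theta_1=\sum_le_l\,dw_l,\qquad|e_l|<\varepsilon .
\]
For each $l$, take two copies of the cell of Proposition~\ref{prop:cells}(ii), of mass $m$ and dilated by $r=\sqrt{m/\varepsilon}$. With $\omega=\varepsilon/(m\rho_0^2)$, give them the parameters
\[
z_l^+=\rho_0\sqrt{1+e_l/\varepsilon}\;e^{i\omega w_l},\qquad z_l^-=\rho_0\,e^{-i\omega w_l}.
\]
Their work forms add up to exactly $e_l\,dw_l$. Also,
\[
m/r^2=\varepsilon,\qquad mr^2\omega^2=\varepsilon/\rho_0^4,
\]
and the derivatives of $e_l$ enter the line element with the factor $\sqrt m\,r$, which tends to zero with $m$. For small $m$, these $2L$ cells thus add at most $c_2\varepsilon g$ to the metric and $c_2\varepsilon$ to the Fisher information. The constant $c_2$ depends only on $L$ and the fixed cell.

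Since $c_1$ and $c_2$ are independent of $\delta$, we can choose $\delta$ at the outset so that the new totals satisfy
\[
g_2<g,\qquad\theta_2=\alpha,\qquad I_2<J .
\]

\emph{Step 3: Matching the Fisher information and the metric.}
By dilation, there is a smooth compactly supported density $q$ with $3I(q)<\min(J-I_2)$. Add two copies of it, of mass $m$, dilated by $r_\pm=\sqrt m\,e^{\pm\psi}$. Let $m_*>\frac14$ be the mass still unused, and define $\psi>0$ by
\[
2I(q)\cosh2\psi=J-I_2-m_*I(q).
\]
The function $\psi$ is smooth, with $C^1$ bounds independent of $m$. The work forms of the two copies cancel, and their Fisher informations add up to the left-hand side. Their metric is $O(m^2)$. For small $m$ the total metric $g_3$ still satisfies $g_3<g$.

Let $\phi:(\M,g-g_3)\to\mR^{L'}$ be a free isometric embedding. Add $L'$ copies of $q$, each of mass $m_*/L'$, and translate the $l$-th by $\sqrt{L'/m_*}\,\phi_l$. They contribute $(g-g_3,\,0,\,m_*I(q))$. The total mass is now one, and the total structure is $(g,\alpha,J)$.

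\emph{Step 4: Making the densities positive.}
Regard the parameters of all the cells as independent coordinates on a product $Z$ of discs and intervals. The choices above define a map $F$ of $\M$, and we take the intervals large enough for $F(\M)$ to lie in the interior of $Z$. Place the cells in disjoint discs for all parameters in $Z$. Their mixture is a cell whose structure $\sigma$ satisfies $F^*\sigma=(g,\alpha,J)$.

The map $F$ is $\sigma$-free, because the components of $\Lambda V$ can be prescribed in three successive stages.
\begin{enumerate}
\item Varying $|z_l^-|$ gives a value of $\Lambda_4$ that is a nonzero multiple of $dw_l$. These forms span $T^*\M$, so $\Lambda_4$ can be prescribed.
\item The variations $r_\pm\partial_{r_\pm}$ have $\Lambda_4=0$ and
\[
(\Lambda_3,\Lambda_5)=m\big(1,\,-2I(q)/r_\pm^2\big).
\]
These two vectors are independent because $r_+\ne r_-$. So $\Lambda_3$ and $\Lambda_5$ can be prescribed next.
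\item A variation $V$ of the translation parameters has $\Lambda_3=\Lambda_4=\Lambda_5=0$. Its $\Lambda_1$ and $\Lambda_2$ are nonzero constant multiples of $V\cdot d\phi$ and $V\cdot\nabla^2\phi$. They can be prescribed because $\phi$ is free.
\end{enumerate}

Proposition~\ref{prop:approx} gives admissible families $p^n$ on $Z$ with structures $\sigma_n\to\sigma$. Proposition~\ref{prop:stable} gives maps $F_n\to F$ such that $p_\lambda=p^n_{F_n(\lambda)}$ has structure exactly $(g,\alpha,J)$.

Finally, let $\zeta_l\in C_c^\infty(\mR^2)$ equal one on the disc of the $l$-th translation cell and zero on the other discs. The maps $\lambda\mapsto(\int x\,\zeta_l\,p_\lambda\,d\xi)_l$ converge in $C^1$ to a rescaled translate of $\phi$. They are therefore embeddings for large $n$, and $\lambda\mapsto p_\lambda$ is injective.

Combining this construction with \eqref{eq:nec} and Proposition~\ref{prop:C}, we arrive at the main result.

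\begin{theorem}\label{thm:main}
Let $(\M,g)$ be a compact smooth Riemannian manifold of positive dimension, with or without boundary. Let $\alpha$ be a smooth one-form and $J$ a smooth function on $\M$.

(i) An admissible family with $g_W=g$, $\theta=\alpha$ and $I_x=J$ exists if and only if $|\alpha|_g^2<J$ everywhere.

(ii) For every $b\ge0$, an admissible family with $g_W=g$, $\theta=\alpha$ and $I_x+bI_y=J$ exists if $C_b|\alpha|_g^2<J$ everywhere.

In both cases the family can be chosen injective, with densities proportional to a fixed Gaussian outside a compact set.
\end{theorem}

\begin{remark}
Since $J$ can be taken large, every pair $(g,\alpha)$ occurs. In particular, every smooth weighted isoperimetric problem on a closed disc is the design problem of an engine with two degrees of freedom. A flat torus with a closed, non-exact $\alpha$ gives an engine that delivers work although its work density vanishes identically.
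\end{remark}

\section{Fisher information and cyclic processes}
The work and efficiency of all cycles in a family are determined by $g_W$ and the integrals $\oint\theta$. Say that a family \emph{reproduces} $(g,\alpha)$ if $g_W=g$ and $\theta-\alpha$ is exact. For compact connected $\M$, let
\[
\beta=\sup_c\frac1{\ell(c)}\oint_c\alpha ,
\]
where $c$ ranges over closed curves of positive length $\ell(c)$. By \eqref{eq:Cb}, an admissible family that reproduces $(g,\alpha)$ has $\max_\M I\ge C_b\beta^2$.

For the converse we use the standard subsolution argument for Ma\~n\'e's critical value, which equals $\beta^2/2$ for the Lagrangian $\frac12|v|_g^2-\alpha(v)$ \cite{cipp}. Let $h_0(\lambda)$ be the supremum of $\int_c\alpha-\beta\ell(c)$ over paths from a base point to $\lambda$. Closing these paths by a fixed return path shows that $h_0$ is finite. For any path $c$ from $\lambda$ to $\lambda'$,
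\[
h_0(\lambda')-h_0(\lambda)\ge\int_c\alpha-\beta\ell(c).
\]
Hence $h_0$ is Lipschitz and $|\alpha-dh_0|\le\beta$ almost everywhere. Mollify $h_0$ in charts, shifting inwards at the boundary, and patch the results with a partition of unity. For any $\varepsilon>0$ this gives a smooth $h$ with $|\alpha-dh|<\beta+\varepsilon$. Theorem~\ref{thm:main} applies to $\alpha-dh$ with $J=C_b(\beta+\varepsilon)^2$, and we obtain:

\begin{proposition}\label{prop:price}
For compact connected $\M$, the infimum of $\max_\M I$ over admissible families that reproduce $(g,\alpha)$ is $C_b\beta^2$. For $I=I_x$ it is $\beta^2$.
\end{proposition}

Consider next the problem, posed in \cite{source}, of maximizing work over all closed paths of states. Without a constraint the supremum is infinite, since shrinking a cycle preserves $Q_{\rm qs}$ and reduces $Q_{\rm diss}$, so that it can be repeated arbitrarily often. Impose $I\le J$ for a constant $J>0$.

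An admissible cycle of length $\ell$ then satisfies
\[
Q_{\rm qs}\le k_B\Delta T\sqrt{J/C_b}\;\ell,\qquad Q_{\rm diss}\ge\gamma\ell^2/t_f .
\]
At efficiency $\eta\in(0,1)$ we have $Q_{\rm diss}=(1-\eta)Q_{\rm qs}$, and therefore
\[
Q_{\rm qs}\le(1-\eta)\frac{(k_B\Delta T)^2J\,t_f}{\gamma C_b}.
\]
Conversely, take $0<a<\sqrt{J/C_b}$. Apply Theorem~\ref{thm:main} to a circle of length $(1-\eta)k_B\Delta T\,a\,t_f/\gamma$, with $\alpha=a\,ds$. Traversed at constant speed, this cycle has efficiency $\eta$, and it approaches the bound as $a\to\sqrt{J/C_b}$. This proves:

\begin{proposition}\label{prop:power}
For every period $t_f$ and every $\eta\in(0,1)$, admissible cycles of efficiency $\eta$ with $I\le J$ satisfy
\[
\sup\frac{W_{\rm out}}{t_f}=\eta(1-\eta)\frac{(k_B\Delta T)^2J}{\gamma\,C_b}.
\]
In particular, under $I_x\le J$ the supremum of the power is $(k_B\Delta T)^2J/(4\gamma)$ at every period.
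\end{proposition}

\begin{remark}
Upper bounds of this form are known for a single bath with time-varying temperature \cite{fu,fu2}. The point of Proposition~\ref{prop:power} is that the bound is approached at every period and efficiency, with both baths permanently attached and with conservative forces only.
\end{remark}

\section{The examples of geodesic discs\\ and the Brownian gyrator}
Let $\M$ be a geodesic disc of radius $R$ in the hyperbolic plane, the Euclidean plane or the unit sphere, with $R<\pi$ in the last case. Give it a constant work density $f>0$. Let $\mathcal A(r)$ and $\ell(r)$ be the area and perimeter of the concentric disc of radius $r$. In polar coordinates $(r,\varphi)$ we may take
\[
\alpha=\frac{f\mathcal A(r)}{4\pi}\,d\varphi,\qquad|\alpha|=\frac{f\mathcal A(r)}{2\ell(r)} .
\]
This norm increases with $r$, so the boundary circle attains $\beta$. By Proposition~\ref{prop:price}, the infimum of $\max I_x$ is
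\[
\frac{f^2}{4}\tanh^2\frac R2,\qquad\frac{f^2R^2}{16},\qquad\frac{f^2}{4}\tan^2\frac R2
\]
for curvature $-1$, $0$ and $1$, respectively. Thus negatively curved surfaces, as postulated in \cite{source}, occur already for a particle in the plane. Hyperbolic discs of every radius can be realized with $I_x\equiv f^2/4$, whereas no fixed bound suffices for all flat discs.

For the Brownian gyrator at constant entropy, the covariance has eigenvalues $2e^{\pm r}$, and \cite{source} gives
\[
g=\cosh r\,dr^2+\frac{\sinh^2r}{\cosh r}\,d\varphi^2,\qquad f=\frac{\sin\varphi\,\sinh r}{\cosh^2r}.
\]
A smooth primitive of $\frac12f\,d\mathcal A$ is $\alpha=\frac12(r-\tanh r)\sin\varphi\,d\varphi$. It satisfies
\[
|\alpha|^2=\frac{(r\coth r-1)^2\sin^2\varphi}{4\cosh r}\le\frac{r^2}{4\cosh r}<\frac12 .
\]
For the Gaussian states, $I_x$ equals $\frac12$ at $r=0$ and reaches $e^R/2$ on the disc $r\le R$. By Theorem~\ref{thm:main}, every such disc is reproduced by non-Gaussian states with $I_x\equiv\frac12$. Each cycle keeps its work output and efficiency, and the exponential growth of $I_x$ disappears.

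\section{Concluding Remarks}
For a planar particle with two temperatures and unrestricted potentials, every compact geometry of work and dissipation occurs. Results that rely on the curvature of a manifold of states, or on the size of its work density, therefore express properties of the chosen family. The one general constraint is $|\theta|^2<I_x$, and it is also sufficient.

The states we construct have many wells separated by high barriers. The construction gives no useful bound on their relaxation time, on the stiffness of the potential, or, when $b=0$, on $I_y$. Efficiency has been measured against $Q_{\rm qs}$, as in \cite{source}, and does not account for heat passing directly between the baths. We have not treated noncompact manifolds, and for the total Fisher information we have shown only that $4\le C_1<\infty$. It would be of interest to find $C_1$, and to determine which geometries remain realizable with convex potentials.

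\end{document}
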